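\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\xb}{\pmb{x}}
\newcommand{\cb}{\pmb{c}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Gi}{\bar{G}_u}

\title{On a Counting Converse for\\ Locally Decodable Index Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An index code serves several receivers with one broadcast by exploiting the messages that they already hold. Its locality is the largest number of codeword symbols that a receiver reads per message symbol decoded. For zero-error codes in which each receiver demands one message of its own and reads a fixed set of positions, Natarajan, Krishnan and Lalitha proved that the optimal broadcast rate at locality 1 is the fractional chromatic number of the interference graph. They also determined the locality-rate trade-off of the directed 3-cycle. Their two converses use two different entropy arguments. We obtain both from a single application of the pigeonhole principle, namely the classical acyclic subgraph bound restricted to the positions that a group of receivers reads. The proofs are self-contained and cover non-linear codes, all message lengths and all finite alphabets with at least two symbols. The same count determines the trade-off of every directed cycle of length $N \geq 3$. For $N \geq 4$ this was, to our knowledge, known only among linear codes.
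\end{abstract}

\section{Introduction}

A server can often shorten a broadcast when its receivers already know some of each other's messages. Index coding, introduced by Birk and Kol~\cite{BK}, asks how short the broadcast can be. In the \emph{unicast} problems considered here, each receiver demands one message and no two receivers demand the same one, so that an instance is described by a directed \emph{side information graph}. Two classical bounds on the broadcast rate come from this graph. Acyclic induced subgraphs give a lower bound~\cite{BBJK}, and fractional colorings of the associated \emph{interference graph} give an upper bound~\cite{BKL}.

A receiver may also wish to read only a small part of the broadcast. Haviv and Langberg~\cite{HL} introduced \emph{locally decodable} index codes for this purpose, and remarked that the best scalar linear codes with one query per receiver come from colorings. Natarajan, Krishnan and Lalitha~\cite{NKL} formulated the trade-off between locality and rate for arbitrary codes. Their main theorem states that fractional coloring is optimal at locality $1$ for every unicast problem. They also found the whole trade-off curve of the directed $3$-cycle. In later work with Dau~\cite{NDKL,NKLD}, they found the curve of every longer directed cycle among vector linear codes.

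The converses for non-linear codes in~\cite{NKL} rest on entropy calculations. At locality $1$, three identities are derived for the symbols seen by one receiver. These show that a symbol read by two interfering receivers would be both constant and uniformly distributed under a suitable conditioning. The journal version~\cite[Sec.~III-B]{NKLD} keeps this proof, and Joy and Natarajan~\cite[Lemma~5]{JN} use a related entropy argument for three receivers with multiple demands. The converse for the $3$-cycle in~\cite{NKL} first symmetrizes the code and then uses a separate chain of information inequalities.

\subsection{Contributions and Organization}

We give shorter proofs of both theorems by counting the positions that several receivers read \emph{together}. If the messages have length $m$, then $s$ receivers that induce an acyclic subgraph must read at least $sm$ distinct positions (Section~\ref{sec:defn}). This is the bound of Bar-Yossef, Birk, Jayram and Kol~\cite{BBJK}, applied to a part of the codeword. For scalar linear codes, the same restriction to a part of the codeword appears in~\cite[Lemma~3]{NDKL}. Our contribution is the observation that this count, which we prove directly, can replace all the entropy arguments in the two converses.

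Applied to one and two receivers, the count says that the query sets of a code with locality $1$ form a fractional coloring, which proves the main theorem of~\cite{NKL} (Section~\ref{sec:coloring}). Applied to all receivers but one, it gives the trade-off of the directed $N$-cycle for every $N \geq 3$, non-linear codes included (Section~\ref{sec:cycles}). We close by comparing these arguments with the earlier ones (Section~\ref{sec:conclusion}).

\emph{Notation:} We write $[N]=\{1,\dots,N\}$. Vectors are set in bold type. A set used as a subscript selects components, as in $\cb_R=(c_t,\, t \in R)$ and $\xb_K=(\xb_j,\, j \in K)$.

\section{Definitions and Preliminaries} \label{sec:defn}

We work in the model of~\cite{NKL}. Fix a finite alphabet $\Ac$ of size $q \geq 2$. There are $N$ messages $\xb_1,\dots,\xb_N \in \Ac^m$, where $m \geq 1$. Receiver $i$ demands $\xb_i$ and knows $\xb_{K_i}$, where $K_i \subseteq [N] \setminus \{i\}$. The side information graph $G$ has vertex set $[N]$ and an edge from $i$ to each $j \in K_i$.

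An encoder is an arbitrary function taking the messages to a codeword $\cb \in \Ac^\ell$. Receiver $i$ reads the positions in a fixed \emph{query set} $R_i \subseteq [\ell]$. The encoder and the query sets form a \emph{valid index code} if, for each $i$, some function of $(\cb_{R_i},\xb_{K_i})$ equals $\xb_i$ for all values of the messages.

\begin{definition}
A valid index code has \emph{broadcast rate} $\ell/m$ and \emph{locality} $\max_i |R_i|/m$. We write $\beta_G^*(r)$ for the infimum of $\ell/m$ over the valid codes for $G$, of any message length, whose locality does not exceed $r$.
\end{definition}

Call a set $S \subseteq [N]$ \emph{acyclic} if the subgraph of $G$ that it induces has no directed cycle, where two opposite edges count as a cycle. Every converse in this paper follows from the next lemma.

\begin{lemma} \label{lem:count}
In a valid index code, every acyclic set $S$ satisfies
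\begin{equation*}
\Big| \bigcup_{i \in S} R_i \Big| \geq m|S|.
\end{equation*}
\end{lemma}
\begin{proof}
Let $U=\bigcup_{i \in S} R_i$, and fix the messages outside $S$. If $|U|<m|S|$, then two of the $q^{m|S|}$ values of $\xb_S$ produce the same $\cb_U$. Let $D \subseteq S$ be the set of indices of the messages on which they differ. Since $D$ is non-empty and acyclic, some $i \in D$ has no edge into $D$, that is, $K_i \cap D=\varnothing$. Receiver $i$ then sees the same $(\cb_{R_i},\xb_{K_i})$ for two different values of $\xb_i$, a contradiction.
\end{proof}

A single vertex is acyclic, so $|R_i| \geq m$ for all $i$. In particular, no valid code has locality below $1$.

\begin{example} \label{ex:three}
In the directed $3$-cycle, every pair of vertices is acyclic. For a valid code with locality at most $r$, inclusion-exclusion and Lemma~\ref{lem:count} give
\begin{align*}
\ell &\geq \sum_{i} |R_i| - \sum_{i<j} |R_i \cap R_j| \\
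     &= \sum_{i<j} |R_i \cup R_j| - \sum_i |R_i| \;\geq\; 6m-3rm.
\end{align*}
Also $\ell \geq |R_1 \cup R_2| \geq 2m$. Thus $\beta_G^*(r) \geq \max\{6-3r,2\}$, which is the full converse of~\cite[Theorem~7]{NKL}.
\end{example}

\section{Optimality of Fractional Coloring at $r=1$} \label{sec:coloring}

\subsection{Preliminaries}

The interference graph $\Gi$ is the undirected graph on $[N]$ in which distinct vertices $i$ and $j$ are adjacent unless both $i \in K_j$ and $j \in K_i$. In other words, \emph{the edges of $\Gi$ are exactly the acyclic sets of size two}.

An \emph{$a:b$ coloring} of $\Gi$ gives each vertex $i$ a set $C_i \subseteq [a]$ of size $b$, so that adjacent vertices receive disjoint sets. The \emph{fractional chromatic number} $\chi_f(\Gi)$ is the infimum of $a/b$ over the positive integers $a,b$ for which such a coloring exists. This infimum is known to be attained, although we will not need that fact.

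\begin{theorem}[{\cite[Theorem~1]{NKL}}] \label{thm:coloring}
Every side information graph $G$ satisfies $\beta_G^*(1)=\chi_f(\Gi)$.
\end{theorem}

We show that a valid code with locality $1$, message length $m$ and codeword length $\ell$ exists if and only if $\Gi$ has an $\ell:m$ coloring. The theorem follows by taking the infimum of $\ell/m$.

\subsection{Proof of achievability for Theorem~\ref{thm:coloring}}

The code is the standard one; see~\cite{BKL} and~\cite[Appendix~B]{NKL}. Identify $\Ac$ with the integers modulo $q$, and let $C_1,\dots,C_N$ be an $\ell:m$ coloring. Label the $m$ symbols of $\xb_i$ as $x_{i,t}$, $t \in C_i$, and broadcast
\begin{equation*}
c_t=\sum_{j:\, t \in C_j} x_{j,t}, \qquad t \in [\ell].
\end{equation*}
Two receivers that share a color are non-adjacent in $\Gi$, so each knows the other's message. Hence, for $t \in C_i$, receiver $i$ knows every term of $c_t$ except $x_{i,t}$, which it finds by subtraction. The code is therefore valid with $R_i=C_i$, and its locality is $1$.

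\subsection{Proof of converse for Theorem~\ref{thm:coloring}}

Take a valid code with $|R_i| \leq m$ for all $i$. Lemma~\ref{lem:count} with $S=\{i\}$ gives $|R_i|=m$. If $i$ and $j$ are adjacent in $\Gi$, then Lemma~\ref{lem:count} with $S=\{i,j\}$ gives $|R_i \cup R_j| \geq 2m$, so $R_i$ and $R_j$ are disjoint. The query sets are thus an $\ell:m$ coloring of $\Gi$. \hfill$\square$

\subsection{Corollary and remarks}

Neither direction changes $m$ or $\ell$. We therefore also recover the version of the theorem for a prescribed message length.

\begin{corollary}[{\cite[Corollary~1]{NKL}}]
For every $m \geq 1$, the shortest valid code for $G$ with locality $1$ and message length $m$ has length equal to the least $\ell$ for which $\Gi$ has an $\ell:m$ coloring.
\end{corollary}

For $m=1$ this length is the chromatic number of $\Gi$, as remarked in~\cite{HL} for linear codes.

\section{Locality-Rate Trade-Off of Directed Cycles} \label{sec:cycles}

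In this section $G$ is the directed $N$-cycle, so that $K_i=\{i+1\}$ with indices read modulo $N$. The case $N=3$ of the next theorem is~\cite[Theorem~7]{NKL}. For general $N$, the same formula was proved among vector linear codes in~\cite{NDKL,NKLD}.

\begin{theorem} \label{thm:cycle}
Let $G$ be the directed cycle of length $N \geq 3$. For every $r \geq 1$,
\begin{equation} \label{eq:cycle}
\beta_G^*(r)=\max\left\{ N-1,\ \frac{N(N-1-r)}{N-2} \right\}.
\end{equation}
\end{theorem}

\subsection{Proof of achievability}

We time-share uncoded transmission with the scalar codes of~\cite[Example~1]{NDKL}, written here with differences modulo $q$. For scalar messages $x_1,\dots,x_N$ and $j \in [N]$, the $j^{\text{th}}$ code broadcasts the $N-1$ symbols $y_k=x_k-x_j$, $k \neq j$. The value $y_j=0$ is known to everyone. Receiver $i$ decodes
\begin{equation*}
x_i=y_i-y_{i+1}+x_{i+1},
\end{equation*}
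reading one symbol if $j \in \{i,i+1\}$ and two otherwise. Over all $N$ codes, each receiver reads $2N-2$ symbols.

Take integers $0 \leq a \leq b$ with $b \geq 1$, and let $m=Nb$. Use each of the $N$ codes on $a$ of the $m$ coordinates, and send the remaining $N(b-a)$ coordinates of every message uncoded. Then
\begin{align*}
\frac{\ell}{m} &= \frac{aN(N-1)+N^2(b-a)}{Nb} = N-\frac{a}{b}, \\
\frac{|R_i|}{m} &= \frac{a(2N-2)+N(b-a)}{Nb} = 1+\frac{a}{b}\cdot\frac{N-2}{N}.
\end{align*}
The locality is at most $r$ whenever $a/b \leq \lambda$, where $\lambda=\min\{1,\,N(r-1)/(N-2)\}$. Taking the infimum over these fractions gives $\beta_G^*(r) \leq N-\lambda$, and $N-\lambda$ is the right side of~\eqref{eq:cycle}.

\subsection{Proof of converse}

Take a valid code with locality at most $r$, and let $U_i=\bigcup_{j \neq i} R_j$. Deleting one vertex of $G$ leaves a directed path, so Lemma~\ref{lem:count} gives $|U_i| \geq (N-1)m$. In particular, $\ell/m \geq N-1$.

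A position read by exactly $d$ receivers lies in none of the sets $U_1,\dots,U_N$ if $d=0$, in $N-1$ of them if $d=1$, and in all $N$ if $d \geq 2$. In each case it lies in at most $N-2+d$ of them. Summing over the $\ell$ positions gives
\begin{equation*}
N(N-1)m \leq \sum_{i}|U_i| \leq (N-2)\ell+\sum_{i}|R_i|.
\end{equation*}
Since $\sum_i |R_i| \leq Nrm$, we obtain
\begin{equation*}
\frac{\ell}{m} \geq \frac{N(N-1-r)}{N-2}.
\end{equation*}
This proves Theorem~\ref{thm:cycle}. \hfill$\square$

\section{Conclusion and Discussion} \label{sec:conclusion}

\subsection*{Relation to earlier proofs}

The idea of reading the query sets as a fractional coloring is due to~\cite{NKL}. The work lies in showing that interfering receivers have disjoint query sets. In~\cite{NKL,NKLD} this takes Lemmas~1, 3 and~4 of those papers: a mutual information bound, an analysis of its equality case, and a study of the conditional distribution of a symbol in $R_i \cap R_j$. Passing to $R_i \cup R_j$ removes the need to know how any symbol is distributed or which messages it depends on. Once the other messages are fixed, the symbols in the union determine two messages, so there are at least $2m$ of them.

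For the $3$-cycle, Example~\ref{ex:three} replaces both the symmetrization of~\cite[Lemma~9]{NKL} and the entropy calculation that follows it, keeping only the final inclusion-exclusion step. For longer cycles, the distinction between positions read once and positions read more often comes from~\cite[Lemma~1]{NDKL}. There, the positions read once are controlled by putting the encoding matrix in a normal form and computing a rank, which requires linearity. Lemma~\ref{lem:count} takes the place of those two steps.

\subsection*{Conclusion}

The acyclic subgraph bound, applied to the positions that a group of receivers reads, yields the optimal rate at locality $1$ for every side information graph. It also yields the full trade-off of every directed cycle of length at least three, and shows that non-linear codes do not improve on the known linear trade-off for these cycles.

\end{document}
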